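# The Optimal Shrinkage Rate of Distribution-Free Confidence Regions under Rough Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) confidence regions of linear regression shrink as $n^{-1/2}$, even if the coherence of the regressors grows polynomially. We determine how much faster a distribution-free region can shrink when the noise has an unknown symmetric density whose squared $L^2$ modulus of continuity is of order $s^\gamma$, $0<\gamma<2$. For bounded coherence, the optimal rate is $n^{-3/(2+2\gamma)}$ if $\gamma>1/2$, $n^{-2/(1+2\gamma)}$ if $\gamma<1/2$, and $1/(n\sqrt{\ln n})$ if $\gamma=1/2$. We also find the optimal rate under growing coherence, where a further regime appears. The lower bound applies to every method. It is attained, up to a constant factor, by a single SPS-type region that has exact coverage for all independent symmetric noises and needs no knowledge of $\gamma$.

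**Keywords:** linear regression, confidence regions, sample complexity, minimax lower bounds, adaptive inference

## 1 Introduction

The SPS method [2] builds confidence regions for regression parameters with exact finite sample coverage, provided that the noises are independent and symmetric. Szentpéteri and Csáji [1] proved that these regions have diameter $O(n^{-1/2})$ under subgaussian noise. They also observed that the rate is unaffected when the coherence of the regressors grows like $n^{1-\rho}$. Later work obtained the same rate for outer ellipsoids [3] and for ridge regression [4].

This rate is optimal for Gaussian noise. However, the assumptions of [1] also admit densities with infinite Fisher information, including the uniform density used in the experiments of that paper. We ask how far the rate can be improved for such noises, without knowing the density and without giving up distribution-free coverage.

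Related questions have been studied for point estimation. If the Fisher information is finite, not knowing a symmetric density costs nothing asymptotically [5, 6], and finite sample bounds are available in terms of a smoothed density [7]. Kao, Xu and Zhang [8] obtained faster rates for certain compactly supported noises. Compton and Valiant [9] attained the known-density rate, up to logarithmic factors, for mixtures of a few symmetric log-concave densities, and showed that this is impossible for all symmetric unimodal densities. Compton and Schramm [10] extended the positive result to regression with random designs. These papers do not determine the optimal rate for irregular densities without shape constraints.

The closest work is that of Castillo and Cator [11] on the center of symmetry of an irregular signal in Gaussian white noise. For classes that control the growth of a truncated Fisher information, they obtained fast rates with the cumulated periodogram, and proved that not knowing the signal slows the rate. Our noise class and trigonometric scores are density analogues of their class and criterion. We claim no priority for this phenomenon, or for the exponents that the frequency cutoff trade-off gives in white noise. Their problem is one of point estimation in a Gaussian model without regressors.

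Our *main contributions* are the following.

1. We prove a lower bound for every confidence region. It rests on an inequality for sign-symmetric laws that replaces the unknown noise density by its posterior mean.
2. We construct an exact, distribution-free region that attains this bound for all $\gamma\in(0,2)$ at once. No logarithmic factor is lost, even at the transition point $\gamma=1/2$.
3. We obtain the optimal rate for every coherence exponent $\rho$ allowed in [1]. It is always polynomially faster than $n^{-1/2}$ and, unlike the rate of SPS, it can depend on $\rho$.

Section 2 states the assumptions and Section 3 describes the algorithm. Section 4 proves the two bounds, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Problem Setting

### 2.1 Data Generation

We observe
$$Y_t=\varphi_t^{\mathrm T}\theta^*+W_t,\qquad t=1,\dots,n,$$
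where $n\ge2$, the regressors $\varphi_t\in\mathbb R^d$ are deterministic, and $\theta^*$ is unknown. Let $w_n=(W_1,\dots,W_n)^{\mathrm T}$. Let $\Phi_n$ be the matrix with rows $\varphi_t^{\mathrm T}$, assumed to have rank $d$, and put $\bar R_n=\Phi_n^{\mathrm T}\Phi_n/n$.

Write $\Phi_n=\Phi_{Q,n}\Phi_{R,n}$ for the thin QR-decomposition and $u_t^{\mathrm T}$ for the rows of $\Phi_{Q,n}$. Thus $\sum_tu_tu_t^{\mathrm T}=I$ and $\sum_t\|u_t\|^2=d$. The *coherence* and the *effective sample size* are
$$\mu(\Phi_n)\doteq\frac nd\max_t\|u_t\|^2\ge1,\qquad k_n\doteq\frac{n}{d^2\mu(\Phi_n)}.$$
In particular,
$$\|u_t\|^2\le\frac1{dk_n},\qquad k_n\le\frac n{d^2}.\tag{1}$$

### 2.2 Assumptions

The first four assumptions are those of [1].

**A1.** The $W_t$ are independent, nonatomic, symmetric about zero and $\sigma$-subgaussian.

**A2.** Every $d$ of the regressors are linearly independent.

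**A3.** $\lambda_{\min}(\bar R_n)\ge\lambda_0>0$ for all $n\ge d$.

**A4.** $\mu(\Phi_n)\le\kappa n^{1-\rho}$ for all $n\ge d$, where $0<\rho\le1$.

To measure the roughness of a density $f$, define
$$m_f(s)\doteq\sup_{|a|\le s}\int\big(f(w+a)-f(w)\big)^2\,dw .$$

**A5.** The $W_t$ have a common density $f\le L$, and for some $0<\gamma<2$,
$$L^{-1}s^\gamma\le m_f(s)\le Ls^\gamma\qquad(0<s\le1).$$

Uniform and truncated Gaussian densities have $\gamma=1$. The centered symmetric beta density with shape parameter $a\in[1,3/2)$ has $\gamma=2a-1$. Lemma 1 gives examples for every $\gamma$. We use A5 only to study the size of a region, never to guarantee its coverage.

Unless stated otherwise, $c,C,C_1,C_2$ denote positive constants that depend only on $\gamma,L,\sigma$ and on the probabilities $p,\delta$ introduced below. The values of $c$ and $C$ may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

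## 3 A Score-Adaptive Sign-Perturbed Sums Algorithm

Let $\varepsilon(\theta)$ be the vector of residuals $Y_t-\varphi_t^{\mathrm T}\theta$. SPS compares $\|\sum_tu_t\varepsilon_t\|$ with its values at $D_\alpha\varepsilon$, where $D_\alpha$ is a diagonal matrix of random signs. We replace the residuals in this sum by scores learned from their magnitudes.

For a bounded, compactly supported weight $K\ge0$ on $[0,\infty)$, let
$$\psi_{K,t}(\varepsilon)\doteq\frac1n\sum_{s\ne t}\int_0^\infty K(\omega)\sin(\omega\varepsilon_t)\cos(\omega\varepsilon_s)\,d\omega.\tag{2}$$
These scores satisfy $\psi_K(D_\alpha\varepsilon)=D_\alpha\psi_K(\varepsilon)$. For $\psi\in\mathbb R^n$, with the convention $0/0=0$, put
$$T(\psi)\doteq\frac{\|\sum_tu_t\psi_t\|}{(\sum_t\|u_t\|^2\psi_t^2)^{1/2}}.$$

**Algorithm 1: the statistic $Z(\varepsilon)$.**

1. With $\Omega_0=n^{1/10}$, compute
$$\hat A=\int_0^{\Omega_0}\omega^2\Big(\frac1n\sum_t\cos\omega\varepsilon_t\Big)^2d\omega .$$
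Let $\hat\gamma$ be $2-\ln\hat A/\ln\Omega_0$, clipped to $[1/n,2]$.
2. For each integer $0\le j\le2\log_2n$, let $K_j(\omega)=\omega\,\mathbb I(\omega\le2^j)$. Let $\mathrm{pen}_j$ be the distance from $j$ to the nearest of
$$\frac{\log_2k_n}{\hat\gamma},\qquad\frac{\log_2n}{1+\hat\gamma},\qquad\frac{\log_2(nk_n)}{1+2\hat\gamma}.\tag{3}$$
3. With $\ell=k_n/n^{1/3}$, let $K_{\rm cr}(\omega)=\omega^{-1/2}\,\mathbb I(n^{2/3}\le\omega\le n^{2/3}\ell^{1/4})$.
4. Return
$$Z(\varepsilon)=\max\Big\{T(\varepsilon),\ T(\psi_{K_{\rm cr}}(\varepsilon)),\ \max_j\big[T(\psi_{K_j}(\varepsilon))-\mathrm{pen}_j\big]\Big\}.$$

The algorithm combines three known ideas: selecting a test through an invariant statistic [12], additive penalties across scales [13], and estimating smoothness under a two-sided regularity condition [14].

Fix $p\in(0,1)$ and an independent uniform variable $\upsilon$ on $[0,1]$. Let $\mathbb P_\alpha$ denote probability over a uniform $\alpha\in\{\pm1\}^n$, and put
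$$\mathcal P(\varepsilon)\doteq\mathbb P_\alpha\big(Z(D_\alpha\varepsilon)>Z(\varepsilon)\big)+\upsilon\,\mathbb P_\alpha\big(Z(D_\alpha\varepsilon)=Z(\varepsilon)\big).$$
With $z_p\doteq2\sqrt{\ln(23/(1-p))}$, the confidence region and its outer approximation are
$$\mathcal C_{p,n}\doteq\{\theta:\mathcal P(\varepsilon(\theta))>1-p\},\qquad\mathcal O_{p,n}\doteq\{\theta:Z(\varepsilon(\theta))\le z_p\}.$$
The first set involves all $2^n$ sign vectors. Membership in the second can be checked by evaluating $O(n^2\log n)$ one-dimensional integrals.

**Theorem 1.** *If the $W_t$ are independent and symmetric about zero, then $\mathbb P(\theta^*\in\mathcal C_{p,n})=p$. Moreover, $\mathcal C_{p,n}\subseteq\mathcal O_{p,n}$.*

*Proof.* Given the magnitudes $|W_t|$, the vector $w_n$ is uniform on its orbit under sign changes. Hence $\mathcal P(w_n)$ is a randomized probability integral transform, and is uniform on $[0,1]$. This proves the first claim.

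Now fix $\varepsilon$. The penalties do not change when $\varepsilon$ is replaced by $D_\alpha\varepsilon$. Each statistic $T$ becomes $\|\sum_t\alpha_ta_t\|$ for fixed vectors with $\sum_t\|a_t\|^2\le1$. For a standard Gaussian vector $X$,
$$\mathbb E_\alpha e^{T^2/4}=\mathbb E\exp\Big(\frac1{\sqrt2}\sum_t\alpha_tX^{\mathrm T}a_t\Big)\le\mathbb E\exp\Big(\frac14\sum_t(X^{\mathrm T}a_t)^2\Big)\le\sqrt2,$$
where the last step is Jensen's inequality. Also, $\sum_je^{-\mathrm{pen}_j^2/4}\le3(1+2\sqrt\pi)$. For $z\ge0$, the union bound gives
$$\mathbb P_\alpha(Z(D_\alpha\varepsilon)\ge z)\le\sqrt2\,(5+6\sqrt\pi)\,e^{-z^2/4}\le23e^{-z^2/4}.$$
Thus $Z(\varepsilon)>z_p$ implies $\mathcal P(\varepsilon)\le1-p$. ∎

## 4 Optimal Sample Complexity

For $1\le k\le n$, define the *usable information*
$$\mathcal I(n,k)\doteq\begin{cases}k^{(2-\gamma)/\gamma}&k\le n^{\gamma/(1+\gamma)},\\ n^{(2-\gamma)/(1+\gamma)}&k>n^{\gamma/(1+\gamma)},\ \gamma>1/2,\\ n\ln(ek/n^{1/3})&k>n^{1/3},\ \gamma=1/2,\\ n\,(nk)^{(1-2\gamma)/(1+2\gamma)}&k>n^{\gamma/(1+\gamma)},\ \gamma<1/2.\end{cases}\tag{4}$$
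It is at least $1$ and is nondecreasing in $k$.

Call $v\in\mathbb R^n$ *$k$-concentrated* if $\sum_{t\notin\mathcal T}|v_t|^\gamma\le\|v\|^\gamma$ for some index set with $|\mathcal T|\le k$. Every vector is $n$-concentrated. In the next theorem, the region may be randomized and may depend on $\Phi_n,\gamma,L,\sigma$. Its diameter and membership events are assumed measurable.

**Theorem 2.** *For each $\gamma\in(0,2)$ there is an $L_0(\gamma)$ with the following property. Let $\sigma\ge2$, $L\ge L_0(\gamma)$, $0<\delta<p<1$ and $1\le k\le n$. Suppose that each column of $\Phi_n$ is $k$-concentrated and has squared norm at most $n\lambda_1$. Let $\mathcal C$ cover $\theta^*$ with probability at least $p$ for every $\theta^*$ and every noise satisfying A1 and A5. Then, for some such parameter and noise,*
$$\mathbb P\left(\operatorname{diam}\mathcal C>c\sqrt{\frac d{n\lambda_1\,\mathcal I(n,k)}}\right)>\delta .$$

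**Theorem 3.** *Assume A1 and A3, and let $p,\delta\in(0,1)$. If $k_n\ge C$, then $\operatorname{diam}\mathcal O_{p,n}\le C\sqrt{d/(n\lambda_0)}$ with probability at least $1-\delta$. If A5 also holds, then with probability at least $1-\delta$,*
$$\operatorname{diam}\mathcal C_{p,n}\le\operatorname{diam}\mathcal O_{p,n}\le C\sqrt{\frac d{n\lambda_0\,\mathcal I(n,k_n)}}.$$

The new region therefore keeps the rate of [1] whenever A1–A4 hold, and improves it by the factor $\mathcal I(n,k_n)^{-1/2}$ under A5.

To state the optimal rate, consider all methods whose coverage is at least $p$ for every independent symmetric noise. Let $\mathcal D_n$ be the infimum of those $D$ for which one of these methods satisfies $\mathbb P(\operatorname{diam}\mathcal C>D)\le\delta$ in every problem obeying A1–A5.

**Corollary 1.** *Fix $d,\rho,\gamma,\lambda_0$ and $0<\delta<p<1$. Let $\sigma\ge2$, $L\ge L_0(\gamma)$ and $\kappa\ge\kappa_0(d,\rho)$. For large $n$, up to factors independent of $n$,*
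$$\mathcal D_n\asymp\begin{cases}n^{-\frac12-\rho\left(\frac1\gamma-\frac12\right)}&\rho\le\frac\gamma{1+\gamma},\\[1mm] n^{-\frac3{2+2\gamma}}&\rho>\frac\gamma{1+\gamma},\ \gamma>\frac12,\\[1mm] n^{-1}(\ln n)^{-1/2}&\rho>\frac13,\ \gamma=\frac12,\\[1mm] n^{-1-\frac{(1+\rho)(1-2\gamma)}{2+4\gamma}}&\rho>\frac\gamma{1+\gamma},\ \gamma<\frac12.\end{cases}\tag{5}$$
*Both $\mathcal C_{p,n}$ and $\mathcal O_{p,n}$ attain this rate.*

*Proof.* A4 gives $k_n\ge n^\rho/(\kappa d^2)$, so the upper bound follows from Theorems 1 and 3.

For the lower bound, let $\mathcal L=\{\lceil r^{1/\rho}\rceil:r=1,2,\dots\}$. For $l\ge1$ and $1\le i\le d$, set
$$\varphi_{(l-1)d+i}=l^{(1-\rho)/2}\,\mathbb I(l\in\mathcal L)\,e_i,$$
where $e_i$ is the $i$th unit vector. For each integer $M\ge1$, exactly $\lfloor M^\rho\rfloor$ elements of $\mathcal L$ are at most $M$, and the sum of $l^{1-\rho}$ over them is of order $M$. Hence, for all $n\ge d$, the eigenvalues of $\bar R_n$ lie between positive constants depending only on $d,\rho$. Moreover, $\max_{t\le n}\|\varphi_t\|^2\le n^{1-\rho}$, and each column has at most $n^\rho$ nonzero entries.

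Now move each $\varphi_t$ in turn by at most $\epsilon2^{-t}$, so that it avoids every subspace spanned by at most $d-1$ earlier regressors. This gives A2. For small $\epsilon$, the eigenvalue and norm bounds persist up to constant factors, and the columns are $n^\rho$-concentrated. A4 follows from $\|u_t\|^2\le\|\varphi_t\|^2/(n\lambda_{\min}(\bar R_n))$, and a common rescaling gives A3. Theorem 2 with $k=n^\rho$ completes the proof. ∎

Both main proofs use the functions
$$J(\Omega)\doteq\min\{\Omega^{2-\gamma},\,n\Omega^{1-2\gamma}\},\qquad\Omega(k)\doteq\min\{k^{1/\gamma},\,(nk)^{1/(1+2\gamma)}\}.$$
Informally, $J(\Omega)$ is the part of the Fisher information at frequencies near $\Omega$ that can be learned from $n$ observations. Directly from the definitions,
$$J(\Omega)/\Omega^{2-\gamma}\text{ is nonincreasing},\qquad kJ(\Omega(k))=\Omega(k)^2,\qquad1\le\Omega(k)\le n^2.\tag{6}$$
The two branches of $J$ meet at $\bar\Omega\doteq n^{1/(1+\gamma)}$, and $\Omega(k)\le\bar\Omega$ exactly when $k\le n^{\gamma/(1+\gamma)}$. Summing the geometric series on each side of $\bar\Omega$ gives
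$$\mathcal I(n,k)\asymp\sum_{1\le2^j\le\Omega(k)}J(2^j).\tag{7}$$
For $\gamma=1/2$, all terms beyond $\bar\Omega$ equal $n$, which produces the logarithm in (4).

**Proof of Theorem 2.** We first draw the noise density at random. We then reduce a shift of all observations to shifts of single observations, bound the effect of those, and finish with a testing argument. We write $H^2(\nu_1,\nu_2)=\int(\sqrt{\nu_1}-\sqrt{\nu_2})^2$. Recall that $H$ bounds the total variation distance and that $H^2$ is subadditive over product measures [16].

*Step i)* Let $f_0(w)=\frac38\min\{1,(2-|w|)_+\}^2$. This density equals $3/8$ on $[-1,1]$ and has a Lipschitz square root. Let $g$ vanish outside $[0,1]$ and linearly interpolate the values $0,1,0,-1,0$ at $0,\frac14,\frac12,\frac34,1$. For $j\ge0$ and $0\le l<2^j$, put
$$g_{jl}(w)=g(2^j|w|-l),\qquad b_j=\tfrac12(1-2^{-\gamma/2})\,2^{-j\gamma/2}.$$
For coefficients $\xi_{jl}\in[-1,1]$, define the Takagi–Landsberg type series
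$$G_\xi=\sum_{j,l}b_j\xi_{jl}g_{jl},\qquad f_\xi=f_0+\tfrac38G_\xi .$$
The function $G_\xi$ is even, has integral zero, is supported on $[-1,1]$, and satisfies $|G_\xi|\le1/2$. Hence $f_\xi$ is a symmetric density, and
$$\sqrt{f_\xi}=\sqrt{f_0}+\sqrt{3/8}\,\big(\sqrt{1+G_\xi}-1\big).\tag{8}$$
Note that $a\mapsto\sqrt{1+a}$ is $1$-Lipschitz on $[-\frac12,\frac12]$.

**Lemma 1.** *If all $\xi_{jl}\in\{\pm1\}$, then i.i.d. noise with density $f_\xi$ satisfies A1 with $\sigma=2$ and A5 with some $L=L_0(\gamma)$. Moreover, the derivatives $g_{jl}'$ are pairwise orthogonal in $L^2(\mathbb R)$.*

The proof is in Appendix A.

*Step ii)* Let the $\xi_{jl}$ be independent random signs and, given $\xi$, let the noise be i.i.d. with density $f_\xi$. The unconditional density of $w_n$ is $\nu(w)=\mathbb E\prod_tf_\xi(w_t)$. It is not a product density, but it is even in each coordinate. This is enough for subadditivity under shifts.

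**Lemma 2.** *If a density $\nu$ on $\mathbb R^n$ is even in each coordinate, then for every $\Delta\in\mathbb R^n$,*
$$H^2\big(\nu,\nu(\cdot-\Delta)\big)\le\sum_{t=1}^nH^2\big(\nu,\nu(\cdot-\Delta_te_t)\big).$$

This can be viewed as an instance of Enflo's inequality between the diagonals and edges of a cube in Hilbert space [15]. Appendix B gives a direct proof.

Fix $t$ and let $\hat\xi$ be the conditional mean of $\xi$ given all noises except $W_t$. Since $f_\xi$ is affine in $\xi$, the conditional density of $W_t$ given the other noises is $f_{\hat\xi}$. Consequently,
$$\eta(s)\doteq H^2\big(\nu,\nu(\cdot-se_t)\big)=\mathbb E\,H^2\big(f_{\hat\xi},f_{\hat\xi}(\cdot-s)\big),\tag{9}$$
and this does not depend on $t$.

*Step iii)* We now bound $\eta$. Revealing all signs except $\xi_{jl}$ can only increase the second moment of its conditional mean. Given those signs, let $\nu_\pm$ be the product densities of the other $n-1$ noises for $\xi_{jl}=\pm1$. The conditional second moment is then
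$$\int\frac{(\nu_+-\nu_-)^2}{2(\nu_++\nu_-)}\le H^2(\nu_+,\nu_-)\le n\|2b_jg_{jl}\|_2^2,$$
where we used (8). Therefore
$$\mathbb E\,\hat\xi_{jl}^2\le C\min\{1,\,n2^{-j(1+\gamma)}\}.$$

Let $\beta_j=4^{-j}J(2^j)$ and $\hat G_j=b_j\sum_l\hat\xi_{jl}g_{jl}$. Within a level the supports overlap only at endpoints, so
$$\mathbb E\|\hat G_j\|_2^2\le C\beta_j,\qquad\mathbb E\|\hat G_j'\|_2^2\le C4^j\beta_j .$$

Let $0<|s|\le1$. To the sum $F$ of the levels with $2^j\le1/|s|$, apply $\|F(\cdot-s)-F\|_2\le|s|\,\|F'\|_2$ and the orthogonality in Lemma 1. To the remaining levels, apply Minkowski's inequality. By (8) and (9),
$$\eta(s)\le Cs^2+Cs^2\!\!\sum_{2^j\le1/|s|}\!\!4^j\beta_j+C\Big(\sum_{2^j>1/|s|}\!\!\sqrt{\beta_j}\Big)^2\le C\sum_{j\ge0}\beta_j\min\{1,4^js^2\}.$$
The last step uses $\beta_0=1$ and $\beta_{j+1}\le2^{-\gamma}\beta_j$. The final bound also holds for $|s|>1$, because $\eta\le2$.

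Write $\mathcal I=\mathcal I(n,k)$. For every $s$ and every $B\ge1$, we obtain
$$\eta(s)\le C|s|^\gamma,\qquad\eta(s)\le C\big(B^2\mathcal Is^2+B^{-\gamma}/k\big).\tag{10}$$
The first bound follows from $\beta_j\le2^{-j\gamma}$. For the second, split the sum at $2^j=B\Omega(k)$. Below this point use (7) and $J(2\Omega)\le4J(\Omega)$. Above it use $\beta_j\le(2^j/\Omega(k))^{-\gamma}/k$, which follows from (6).

Suppose that $\Delta$ is $k$-concentrated and $\|\Delta\|^2\le\epsilon/\mathcal I$, where $0<\epsilon\le1$. In Lemma 2, apply the second bound of (10) on $\mathcal T$, with $B=\epsilon^{-1/4}$, and the first bound elsewhere. This gives
$$H^2\big(\nu,\nu(\cdot-\Delta)\big)\le C\big(\epsilon^{1/2}+\epsilon^{\gamma/4}+\epsilon^{\gamma/2}\big)\le C\epsilon^{\gamma/4}.\tag{11}$$

*Step iv)* We use a grid version of Assouad's argument [16]. Fix an integer $N>4/(p-\delta)$, and then $\epsilon$ so small that (11) is at most $N^{-2}$. Define $\tau>0$ by $N^2\tau^2n\lambda_1\mathcal I=\epsilon$. Draw $\theta^*$ uniformly from $\tau\{1,\dots,N\}^d$, independently of the noise.

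Changing one coordinate of $\theta^*$ shifts the data by a multiple of a column of $\Phi_n$. By (11), it changes the law of the data by at most $1/N$ in total variation. Conditioning on the other coordinates, we see that any estimator $\tilde\theta$ satisfies $\mathbb P(\tilde\theta_i=\theta_i^*)\le2/N$ for each $i$.

Let $\tilde\theta$ be the first grid point in $\mathcal C$ in some fixed order, or a fixed grid point if there is none. On the event
$$E=\{\theta^*\in\mathcal C,\ \operatorname{diam}\mathcal C\le\tau\sqrt{d/2}\},$$
at least $d/2$ coordinates of $\tilde\theta$ are correct. Hence $\mathbb P(E)\le4/N<p-\delta$. By Lemma 1, $\mathbb P(\theta^*\in\mathcal C)\ge p$, so $\mathbb P(\operatorname{diam}\mathcal C>\tau\sqrt{d/2})>\delta$. As this holds on average over $(\theta^*,\xi)$, it holds for some fixed pair. ∎

**Proof of Theorem 3.** The linear score first localizes the region, and on the localized region $\hat\gamma$ is accurate. The trigonometric scores then exclude successive dyadic shells. A last step treats $\gamma=1/2$.

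Write $k=k_n$ and $x=\Phi_{R,n}(\theta^*-\theta)$. Then
$$\varepsilon_t(\theta)=W_t+u_t^{\mathrm T}x,\qquad\|\theta-\theta^*\|\le\|x\|/\sqrt{n\lambda_0}.$$
It suffices to bound $\|x\|$ uniformly over $\mathcal O_{p,n}$. Each step discards an event of probability at most $\delta/4$.

*Step i)* We have $\sum_tu_t\varepsilon_t=x+\sum_tu_tW_t$. By (1), the inequality $T(\varepsilon)\le z_p$ implies
$$\|x\|\le\Big\|\sum_tu_tW_t\Big\|+z_p\Big(\sum_t\|u_t\|^2W_t^2\Big)^{1/2}+\frac{z_p\|x\|}{\sqrt{dk}}.$$
For $k\ge4z_p^2$, the last term is at most $\|x\|/2$. Both $\|\sum_tu_tW_t\|^2$ and $\sum_t\|u_t\|^2W_t^2$ have mean at most $d\sigma^2$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\|x\|\le C_1\sqrt d\quad\text{throughout }\mathcal O_{p,n}.\tag{12}$$
This proves the first claim. From now on, assume A5 and $k\ge C_1^2$.

*Step ii)* Let $\chi(\omega)=\mathbb E\cos\omega W_1$ and $A(\Omega)=\int_0^\Omega\omega^2\chi(\omega)^2\,d\omega$.

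**Lemma 3.** *Under A1 and A5, for all $\Omega\ge1$,*
$$A(\Omega)\asymp\Omega^{2-\gamma},\qquad\int_\Omega^\infty\chi^2\le C\Omega^{-\gamma}.$$

The proof is in Appendix C. Replacing $w_n$ by $\varepsilon(\theta)$ changes the average of the cosines at frequency $\omega$ by at most $\omega\|x\|/\sqrt n$. The triangle inequality in $L^2[0,\Omega_0]$ gives
$$\big|\hat A^{1/2}-A(\Omega_0)^{1/2}\big|\le\bigg(\int_0^{\Omega_0}\omega^2\Big(\frac1n\sum_t\cos\omega W_t-\chi(\omega)\Big)^2d\omega\bigg)^{1/2}+\frac{\Omega_0^{5/2}\|x\|}{\sqrt n}.$$
The first term does not depend on $\theta$, and its second moment is at most $\Omega_0^3/n\le1$. The second is at most $C_1$ under (12), because $d\le\sqrt n$ by (1). With probability at least $1-\delta/4$, their sum is therefore at most $C$ for all $\|x\|\le C_1\sqrt d$.

Since $n\ge k$ is large, Lemma 3 gives $\hat A\asymp\Omega_0^{2-\gamma}$, so that $|\hat\gamma-\gamma|\le C/\ln n$. Throughout $\mathcal O_{p,n}$, each number in (3) is thus within $C$ of its value at the true $\gamma$.

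*Step iii)* The next lemma, proved in Appendix D, describes what a single weight achieves.

**Lemma 4.** *Assume A1 and A5. Let $K\ge0$ be bounded and supported on $[0,\Omega]$, and put*
$$A_K=\int K(\omega)\,\omega\,\chi(\omega)^2\,d\omega,\qquad V_K=\int K(\omega)^2\Big(\chi(\omega)^2+\frac1n\Big)d\omega .$$
*If $A_K>0$, there is a random variable $\zeta_K\ge0$ with $\mathbb E\zeta_K^2\le C$ such that, simultaneously for all $\|x\|\le\sqrt{dk}/\Omega$,*
$$\|x\|\le\zeta_K\,\big(1+T(\psi_K(\varepsilon(\theta)))\big)\,\frac{\sqrt{dV_K}}{A_K}.$$

For $K_j$ we have $A_{K_j}=A(2^j)$ and $V_{K_j}=A(2^j)+8^j/(3n)$. Lemma 3 yields $A_{K_j}^2/V_{K_j}\ge cJ(2^j)$.

Set $\Omega_*=\Omega(k)$ if $\gamma<1/2$, and $\Omega_*=\min\{\Omega(k),\bar\Omega\}$ otherwise. Let
$$j_*=\lfloor\log_2\Omega_*\rfloor,\qquad r_*=\sqrt{d/J(2^{j_*})}.$$
By (6), $0\le j_*\le2\log_2n$ and $r_*\le\sqrt{dk}\,2^{-j_*}$.

The number $\log_2\Omega_*$ is one of the three values in (3) at the true $\gamma$. Step ii) therefore gives $\mathrm{pen}_{j_*-i}\le C+i$. By Markov's inequality and the summability of $(1+i)^{-2}$, with probability at least $1-\delta/4$ we also have $\zeta_{K_{j_*-i}}\le C(1+i)$ for all $0\le i\le j_*$.

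Take $\theta\in\mathcal O_{p,n}$. Let $j$ be the largest index in $\{0,\dots,j_*\}$ with $\|x\|\le\sqrt{dk}\,2^{-j}$, which exists by (12). Put $i=j_*-j$. Since $T(\psi_{K_j})\le z_p+\mathrm{pen}_j$, Lemma 4 and (6) give
$$\|x\|\le C(1+i)^2\sqrt{d/J(2^j)}\le C(1+i)^2\,2^{i(1-\gamma/2)}\,r_*.$$
If $i\ge1$, the maximality of $j$ also gives $\|x\|>\sqrt{dk}\,2^{-j-1}\ge2^{i-1}r_*$. Then $2^{i\gamma/2}\le C(1+i)^2$, which forces $i\le C$. In all cases,
$$\|x\|\le C_2r_*\quad\text{throughout }\mathcal O_{p,n}.\tag{13}$$
Outside the third case of (4), $J(2^{j_*})\asymp J(\Omega_*)=\mathcal I(n,k)$, and the proof is complete.

*Step iv)* Let $\gamma=1/2$ and $\ell=k/n^{1/3}>1$. Now $r_*\asymp\sqrt{d/n}$, so (13) suffices when $\ell$ is bounded by a constant. For larger $\ell$, it places the region inside the ball on which Lemma 4 applies to $K_{\rm cr}$, since this ball has radius
$$\frac{\sqrt{dk}}{n^{2/3}\ell^{1/4}}=\ell^{1/4}\sqrt{d/n}.$$
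By Lemma 3, there is a constant $B>1$ such that, for all $\Omega\ge1$,
$$\int_\Omega^{B\Omega}\omega^{1/2}\chi^2\ge(B\Omega)^{-3/2}\big(A(B\Omega)-A(\Omega)\big)\ge c.$$
Hence $A_{K_{\rm cr}}\ge c\ln\ell$ for large $\ell$. The same lemma gives
$$V_{K_{\rm cr}}\le n^{-2/3}\int_{n^{2/3}}^\infty\chi^2+\frac{\ln\ell}{4n}\le\frac{C\ln\ell}n .$$
With probability at least $1-\delta/4$ we have $\zeta_{K_{\rm cr}}\le C$. Lemma 4 then yields $\|x\|\le C\sqrt{d/(n\ln\ell)}$, as required. ∎

**Remark 1.** The improvement requires a common density. If each $W_t$ may have its own density obeying the bounds in A5, draw a fresh $\xi$ for every $t$. The noise is then i.i.d. with density $f_0$, so $H^2(\nu,\nu(\cdot-\Delta))\le C\|\Delta\|^2$. Step iv) of the proof of Theorem 2 now applies with $\mathcal I=1$, and the rate of [1] cannot be improved.

**Remark 2.** Theorem 2 also limits point estimators, since a ball of fixed radius around an estimator is a confidence region. Distribution-free coverage therefore costs at most a constant factor over estimation within the class A1–A5.

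## 5 Examples

The following values are computed from (5). The bound of [1] is of order $n^{-1/2}$ in every cell.

| | $\rho=1$ | $\rho=1/2$ | $\rho=1/5$ |
|---|---|---|---|
| $\gamma=3/2$ | $n^{-3/5}$ | $n^{-7/12}$ | $n^{-8/15}$ |
| $\gamma=1$ | $n^{-3/4}$ | $n^{-3/4}$ | $n^{-3/5}$ |
| $\gamma=1/2$ | $1/(n\sqrt{\ln n})$ | $1/(n\sqrt{\ln n})$ | $n^{-4/5}$ |
| $\gamma=1/4$ | $n^{-4/3}$ | $n^{-5/4}$ | $n^{-6/5}$ |

The experiment in [1] has uniform noise and bounded i.i.d. regressors, so $\gamma=\rho=1$. There, our region has diameter $O(n^{-3/4})$. Theorem 2, applied with $k=n$ to those same regressors, shows that no method improves on this for all densities of that roughness. The optimality is over the class: for the uniform density itself, whose jumps are isolated, estimators with error nearly $1/n$ exist [8, 10].

The dependence on the dimension is sharp in the second regime. Suppose that $\gamma>1/2$, that $k_n\ge\max\{C,n^{\gamma/(1+\gamma)}\}$, and that the eigenvalues of $\bar R_n$ lie between fixed positive constants. Then Theorems 2 and 3 both give the order $\sqrt d\,n^{-3/(2+2\gamma)}$, with constants independent of $d$.

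## 6 Conclusion

We have determined how far the $n^{-1/2}$ rate of SPS can be improved for i.i.d. noise with an unknown rough density. The answer is (5), for every roughness $\gamma\in(0,2)$ and every coherence exponent $\rho\in(0,1]$. One exact, distribution-free region attains all of these rates.

We have not optimized the constants or their dependence on $p$ and $\delta$. Outside the second regime, our bounds need not match in $d$. The new regions are also not guaranteed to be star convex, and it remains open whether star convex regions with exact coverage can attain (5).

## A Proof of Lemma 1

The density $f_\xi$ is symmetric, bounded by $1$ and supported on $[-2,2]$, so A1 holds with $\sigma=2$. Each level $\sum_l\xi_{jl}g_{jl}$ is bounded by $1$ and is $2^{j+2}$-Lipschitz. Since $0<\gamma<2$,
$$|G_\xi(w+a)-G_\xi(w)|\le\sum_jb_j\min\{2,\,2^{j+2}|a|\}\le C|a|^{\gamma/2}.\tag{14}$$
As $f_0$ is Lipschitz and the support is bounded, $m_{f_\xi}(s)\le Cs^\gamma$ for $s\le1$.

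For the reverse bound, fix $j$ and put $a=2^{-j-2}$. Consider
$$Q(w)=2f_\xi(w)-f_\xi(w-a)-f_\xi(w+a)$$
at the points $w_l=2^{-j}(l+\frac14)$, $0\le l<2^j$. The function $f_0$ and all levels below $j$ are affine on $[w_l-a,w_l+a]$. All levels above $j$ vanish at $w_l$ and at $w_l\pm a$. Hence $|Q(w_l)|=\frac34b_j$.

By (14), $|Q|\ge\frac38b_j$ on disjoint intervals of length $c2^{-j}$ around these $2^j$ points. Therefore
$$4m_{f_\xi}(2^{-j-2})\ge\|Q\|_2^2\ge c2^{-j\gamma}.$$
Monotonicity of $m_{f_\xi}$ gives the lower bound in A5 for all $s\le1$. The constants here depend only on $\gamma$.

Finally, on $[0,1]$ the derivative $g_{jl}'$ is a multiple of the difference of the two Haar functions supported on the halves of $[l2^{-j},(l+1)2^{-j}]$. Different pairs $(j,l)$ use different Haar functions, so the derivatives are orthogonal on $[0,1]$. The same holds on $[-1,0]$ by reflection. ∎

## B Proof of Lemma 2

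By Plancherel's theorem, the squared modulus of the unitary Fourier transform of $\sqrt\nu$ is a probability density. It is even in each coordinate. Let $X$ be a random vector with this density. Averaging over sign changes of its coordinates gives
$$1-\tfrac12H^2\big(\nu,\nu(\cdot-\Delta)\big)=\mathbb E\,e^{\mathrm iX^{\mathrm T}\Delta}=\mathbb E\prod_t\cos(X_t\Delta_t).$$
For numbers $c_t\in[-1,1]$,
$$1-\prod_tc_t=\sum_t(1-c_t)\prod_{s<t}c_s\le\sum_t(1-c_t).$$
Apply this with $c_t=\cos(X_t\Delta_t)$, take expectations, and use the first identity for each shift $\Delta_te_t$. ∎

## C Proof of Lemma 3

Plancherel's theorem gives
$$\int\big(f(w+a)-f(w)\big)^2dw=\frac4\pi\int_0^\infty\sin^2(\omega a/2)\,\chi(\omega)^2\,d\omega .$$
Taking $a=1/\Omega$ and using A5, we get $A(\Omega)\le C\Omega^{2-\gamma}$. Consequently,
$$\int_\Omega^\infty\chi^2\le\sum_{i\ge0}(2^i\Omega)^{-2}A(2^{i+1}\Omega)\le C\Omega^{-\gamma}.$$
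For $s\le1$, the same identity now yields
$$L^{-1}s^\gamma\le m_f(s)\le s^2A(\Omega)+C\Omega^{-\gamma}.$$
Choose $B\ge1$ with $B^\gamma\ge2CL$. For $\Omega\ge B$, the choice $s=B/\Omega$ gives $A(\Omega)\ge c\Omega^{2-\gamma}$. For $1\le\Omega\le B$, this bound follows from $A(\Omega)\ge A(1)\ge c$, which holds because $\chi(\omega)\ge1-\sigma^2\omega^2/2$. ∎

## D Proof of Lemma 4

All suprema below are over $\|x\|\le\sqrt{dk}/\Omega$. Let $\Delta_t=u_t^{\mathrm T}x$, and let $\psi_t$ be the score (2) at $\varepsilon=w_n+\Delta$. Put
$$S(x)=\sum_tu_t\psi_t,\qquad N(x)=\Big(\sum_t\|u_t\|^2\psi_t^2\Big)^{1/2}.$$

*The mean.* By (1), $|\omega\Delta_t|\le1$ on the support of $K$. Independence and symmetry give
$$x^{\mathrm T}\mathbb ES(x)=\frac1n\sum_t\sum_{s\ne t}\int K\chi^2\,\Delta_t\sin(\omega\Delta_t)\cos(\omega\Delta_s)\,d\omega\ge\frac{n-1}n\sin(1)\cos(1)\,A_K\|x\|^2.$$
Since $n\ge2$, it follows that
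$$\|\mathbb ES(x)\|\ge A_K\|x\|/5.\tag{15}$$

*An expansion.* The vectors $v_t=\sqrt{dk}\,u_t$ and $y=\Omega x/\sqrt{dk}$ have norm at most $1$, and $\omega\Delta_t=(\omega/\Omega)v_t^{\mathrm T}y$. For integers $r\ge0$, define
$$F_r(a)=\operatorname{Im}\int K(\omega)(\mathrm i\omega/\Omega)^re^{\mathrm i\omega a}\,d\omega,\qquad\Psi_{r,t}^\pm=\frac1n\sum_{s\ne t}F_r(W_t\pm W_s)\,(v_t\pm v_s)^{\otimes r},$$
where tensor powers are regarded as vectors. Use $\sin a\cos b=\frac12\sum_\pm\operatorname{Im}e^{\mathrm i(a\pm b)}$ and expand $e^{\mathrm i\omega(\Delta_t\pm\Delta_s)}$. This gives the uniformly convergent series
$$\psi_t=\frac12\sum_\pm\sum_{r\ge0}\frac1{r!}\,(\Psi_{r,t}^\pm)^{\mathrm T}y^{\otimes r}.\tag{16}$$
The vectors $\Psi_{r,t}^\pm$ do not depend on $x$.

*Second moments.* The densities of $W_1$ and $W_1\pm W_2$ are bounded by $L$. Integrating out either noise multiplies the integrand defining $F_r(W_1\pm W_2)$ by $\chi(\omega)$ in place of its exponential factor. Plancherel's theorem therefore gives, for $i=1,2$,
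$$\mathbb EF_r(W_1\pm W_2)^2\le2\pi L\!\int\!K^2,\qquad\mathbb E\big(\mathbb E[F_r(W_1\pm W_2)\mid W_i]\big)^2\le2\pi L\!\int\!K^2\chi^2.\tag{17}$$
Given $W_t$, the summands of $\Psi_{r,t}^\pm$ are independent. Separating the conditional mean from the conditional variance, we obtain
$$\mathbb E\|\Psi_{r,t}^\pm\|^2\le2\pi L\,4^rV_K.\tag{18}$$

Next, consider the matrix
$$M_r^\pm=\sum_tu_t(\Psi_{r,t}^\pm)^{\mathrm T}=\sum_t\sum_{s\ne t}B_{ts}F_r(W_t\pm W_s),$$
whose deterministic coefficients satisfy $\|B_{ts}\|_F\le2^r\|u_t\|/n$. Set $B_{tt}=0$. Write the Hoeffding decomposition as
$$F_r(W_t\pm W_s)-\mathbb EF_r(W_t\pm W_s)=h_1(W_t)+h_2(W_s)+h_3(W_t,W_s).$$
Here $h_1,h_2$ are the centered conditional means, and $h_3$ has conditional mean zero given either argument. In particular, the terms $h_3(W_t,W_s)$ for different unordered pairs are uncorrelated. By the Cauchy–Schwarz inequality and $\sum_t\|u_t\|^2=d$,
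$$\sum_t\Big\|\sum_sB_{ts}\Big\|_F^2\le4^rd,\qquad\sum_s\Big\|\sum_tB_{ts}\Big\|_F^2\le4^rd,\qquad\sum_{t,s}\|B_{ts}\|_F^2\le\frac{4^rd}n .$$
Apply these three bounds to the contributions of $h_1,h_2,h_3$, respectively. With (17), they give
$$\mathbb E\|M_r^\pm-\mathbb EM_r^\pm\|_F^2\le C4^rdV_K.\tag{19}$$

*Conclusion.* We have $\|y^{\otimes r}\|\le1$ and $\sum_r2^r/r!=e^2$. Minkowski's inequality applied to (16), together with (18) and (19), yields
$$\mathbb E\sup_xN(x)^2\le CdV_K,\qquad\mathbb E\sup_x\|S(x)-\mathbb ES(x)\|^2\le CdV_K .$$
Define
$$\zeta_K=\frac5{\sqrt{dV_K}}\max\Big\{\sup_xN(x),\ \sup_x\|S(x)-\mathbb ES(x)\|\Big\},$$
so that $\mathbb E\zeta_K^2\le C$. Since $\|S(x)\|=T(\psi)N(x)$, inequality (15) gives
$$A_K\|x\|\le5\|S(x)\|+5\|S(x)-\mathbb ES(x)\|\le\zeta_K\,(1+T(\psi))\sqrt{dV_K}.\qquad∎$$
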